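# What Can αd Evaluations Achieve? Asymptotically Optimal Noise-Free Bayesian Optimisation for Squared Exponential and Dot-Product Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

The best policy for Bayesian optimisation (BO) solves a dynamic programme that is usually regarded as intractable. We determine its value to first order when the dimension $d$ grows, the budget is $\alpha d$, the prior is known and the noise is zero or vanishes. For a unit-variance squared exponential prior on $[0,1]^d$ with length scales $o(\sqrt d)$, the optimal expected value is $(V_{\rm SE}(\alpha)+o(1))\sqrt d$. Here $V_{\rm SE}$ is given by a one-dimensional variational problem with a unit delay. It equals $\sqrt\alpha$ for $\alpha\le1$, and $2-(2+o(1))/\alpha$ for large $\alpha$. An analogous formula holds for analytic dot-product kernels on a ball. In both cases the optimum is approached by cycling through a decomposition of the coordinates that is fixed, along with all step lengths, before any data are seen. We also study additive squared exponential priors on a hidden bounded-degree tree. For noise-free budgets $1\ll T\ll d$, on a box many length scales wide, knowing the tree is asymptotically worth at most a factor $3/2$ in evaluations.

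## 1 Introduction

High-dimensional BO is commonly run with a few evaluations per dimension. Ziomek & Bou-Ammar (2023) use, for example, 500 evaluations in 250 dimensions. They found that surrogates built on random tree decompositions can beat surrogates whose decompositions are learned, and asked whether random decompositions are all that is needed.

Their theory compares data-independent rules with one another, through a worst-case mismatch. It leaves open how much such a rule loses against *the best of all policies*. Answering this requires the value of the Bayes-optimal policy at a budget proportional to the dimension. Regret bounds for fixed $d$ and growing $T$ do not provide it, and neither do bounds with unspecified constants.

**Contributions:** We compute this value as $d\to\infty$, for known Gaussian priors and zero or vanishing noise. Theorem 4.1 treats analytic dot-product kernels on a ball. Theorem 4.2 treats the squared exponential kernel on a ball, and on the unit cube with length scales $o(\sqrt d)$. The upper bounds apply to every adaptive policy, even one that can measure arbitrary linear functionals of the black-box. A block search with a data-independent decomposition matches them, including the leading constant.

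The formula has a sharp consequence. For a squared exponential prior on a ball, linear budgets can make the relative regret arbitrarily small exactly when the length scale is at least the radius (Corollary 4.4).

Finally, Theorem 4.5 considers black-boxes that have a hidden bounded-degree decomposition. It bounds what knowledge of that decomposition is worth at sublinear budgets on a wide box.

## 2 Background

### 2.1 Bayesian Optimisation

The black-box $f$ is a centred Gaussian process (GP) on $\mathcal X\subseteq\mathbb R^d$, with kernel $k$ and reproducing kernel Hilbert space (RKHS) $\mathcal H$. A policy adaptively chooses $T$ points, observes $f$ there with independent $\mathcal N(0,\sigma_d^2)$ noise, and recommends $\hat x\in\mathcal X$. It may randomise, and its computation is unrestricted. We study
$$\mathrm{OPT}_d(\alpha)=\sup_{\text{policies with }T=\lfloor\alpha d\rfloor}\mathbb E f(\hat x).$$
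Thus $\mathbb E\max f-\mathrm{OPT}_d(\alpha)$ is the smallest possible Bayesian simple regret.

**Innovations:** An evaluation is a linear functional of $f$ with a representer in $\mathcal H$, and so is a directional derivative. Apply Gram–Schmidt to the representers in the order in which they are queried. Given the exact measurements, the posterior mean and covariance are
$$\mu=\sum_{t\le T}\zeta_te_t,\qquad k-\sum_{t\le T}e_t\otimes e_t. \tag{1}$$
Each $e_t$ is determined by the past, and the non-zero $e_t$ are orthonormal. Each $\zeta_t$ is standard normal and independent of the past. A redundant query has $e_t=0$. We call any sequence with these properties an *innovation sequence*.

For upper bounds we may reveal the exact measurements and regard the noise as part of the policy's random seed. Then $\mathbb Ef(\hat x)=\mathbb E\mu(\hat x)$. In particular, if $k(x,x)\le1$,
$$\mathbb Ef(\hat x)\le\mathbb E\|\mu\|\le\sqrt T. \tag{2}$$

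### 2.2 Priors and Decompositions

The *squared exponential (SE) kernel* is $\exp(-\frac12\sum_i(x_i-x_i')^2/\theta_i^2)$. We write $\ell_d=\max_i\theta_i$.

A *dot-product kernel* on the ball $\mathbb B=\{|x|^2\le\rho\}$ is $\xi(\langle x,x'\rangle)$, where $\xi(q)=\sum_pc_pq^p$ and $c_p\ge0$. Throughout, $\xi$ is independent of $d$, is not affine, and has radius of convergence greater than $\rho$.

Such kernels arise by averaging over random decompositions. Give each coordinate the kernel $x_ix_i'+(x_ix_i')^2$, and each edge of a uniformly random spanning tree the kernel $d\,x_ix_jx_i'x_j'$. An edge is present with probability $2/d$, so the average kernel has $\xi(q)=q+q^2$.

## 3 Why Timing Matters

This section is informal and is not used in the proofs.

### 3.1 An Example

Take the SE prior with unit length scales, and spend $d$ evaluations on the gradient at one point. At distance $s$ along that gradient, the posterior mean is about $se^{-s^2/2}\sqrt d\le0.61\sqrt d$. Now measure a small block of partial derivatives, move, and only then measure the next block. With suitable steps the same budget gives almost $\sqrt d$, the maximum allowed by (2).

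### 3.2 What Limits Progress?

After $d$ measurements, directions must be reused. Consider a dot-product prior and a path with orthogonal increments, whose squared radius is $Q(t)$ after $td$ evaluations. Along this path, a transverse derivative behaves like a Brownian motion with clock $\xi'(Q(t))$. A cyclic search last measured the current direction at time $t-1$. The new information therefore has variance $\xi'(Q(t))-\xi'(Q(t-1))$.

A general policy need not follow a path or measure derivatives. The main task is to show that it nevertheless obeys the same constraint.

## 4 Optimal Search with a Fixed Decomposition

Define
$$V_\xi(\alpha,\rho)=\sup_Q\int_0^\alpha\sqrt{Q'(t)\big[\xi'(Q(t))-\mathbf 1_{t>1}\,\xi'(Q(t-1))\big]}\,dt. \tag{3}$$
The supremum is over non-decreasing $Q:[0,\alpha]\to[0,\rho]$, and derivatives are taken almost everywhere.

**Theorem 4.1.** *Fix $\alpha>0$ and a dot-product prior on $\mathbb B$ as in Section 2.2. If $\sigma_d\to0$, then*
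$$\mathrm{OPT}_d(\alpha)/\sqrt d\longrightarrow V_\xi(\alpha,\rho).$$
*For each $\delta>0$, Algorithm 1 comes within $\delta$ of this limit, with a number of blocks and a sequence of radii independent of $d$. The upper bound holds at every noise level, and also for adaptive measurements of arbitrary functionals with representers in $\mathcal H$.*

*Proof (Sketch).* The complete proof is in Appendices A.1–A.4. From an arbitrary run we extract nested subspaces of bounded dimension. Projecting any candidate point onto them produces a path with orthogonal increments. A martingale estimate bounds the posterior mean by the gain along this path. A dimension count then produces the unit delay. For the lower bound, we compute the innovations of Algorithm 1 exactly. ∎

For the SE kernel, put
$$V_{\rm SE}(\alpha,r)=\sup_w\int_0^\alpha\sqrt{w'(t)\Big(1-\frac{w(t-1)}{w(t)}\Big)}\,dt,\qquad V_{\rm SE}(\alpha)=\sup_rV_{\rm SE}(\alpha,r). \tag{4}$$
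Here $w:[0,\alpha]\to[e^{-r^2},1]$ is non-decreasing, and $w=0$ at negative times.

**Theorem 4.2.** *Fix $\alpha>0$ and let $f$ have the SE prior.*

*(a) On a ball of fixed radius $r$, with unit length scales and $\sigma_d\to0$, we have $\mathrm{OPT}_d(\alpha)/\sqrt d\to V_{\rm SE}(\alpha,r)$.*

*(b) On $[0,1]^d$, with $\ell_d=o(\sqrt d)$ and $\sigma_d(1+\ell_d)\to0$, we have $\mathrm{OPT}_d(\alpha)/\sqrt d\to V_{\rm SE}(\alpha)$.*

*(c) For arbitrary domains, length scales and noise levels, $\limsup\mathrm{OPT}_d(\alpha)/\sqrt d\le V_{\rm SE}(\alpha)$.*

*In (a) and (b), Algorithm 1 comes arbitrarily close to the limit.*

*Proof (Sketch).* The complete proof is in Appendix A.5. With unit length scales, $e^{|x|^2/2}f(x)$ has the dot-product kernel $\xi=\exp$. For unbounded domains, we cover the set where the posterior mean is large by boundedly many balls. ∎

### 4.1 Analysing the Formula

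The next two results are proved in Appendix A.6.

**Proposition 4.3.**

*(a) For $\alpha\le1$, we have $V_\xi(\alpha,\rho)=\sqrt{\alpha(\xi(\rho)-\xi(0))}$ and $V_{\rm SE}(\alpha)=\sqrt\alpha$.*

*(b) For every $\alpha$, $V_{\rm SE}(\alpha)<2$. As $\alpha\to\infty$, $V_{\rm SE}(\alpha)=2-(2+o(1))/\alpha$.*

*(c) Let $A$ be the greatest convex function on $[0,\rho]$ with $A(0)=0$ and $A\le\xi'$. Then $V_\xi(\alpha,\rho)$ increases to $\int_0^\rho\sqrt{A'}$ as $\alpha\to\infty$.*

In the setting of Theorem 4.2(b), $d$ evaluations therefore already achieve half of what any linear budget can achieve.

**Corollary 4.4.** *In the setting of Theorem 4.2(a),*
$$\lim_{\alpha\to\infty}V_{\rm SE}(\alpha,r)=\begin{cases}r,&r\le1,\\2-e^{(1-r^2)/2},&r>1.\end{cases}$$
*Moreover, $\lim_{\alpha\to\infty}\limsup_{d}(\mathbb E\max f-\mathrm{OPT}_d(\alpha))/\sqrt d=0$ if and only if $r\le1$.*

### 4.2 The Algorithm

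We state the algorithm for a process $H$ with a dot-product kernel. For the SE prior, centre the domain, rescale to unit length scales and use $H(x)=e^{|x|^2/2}f(x)$.

> **Algorithm 1: Cyclic block search**
>
> **Inputs:** a number of blocks $n$, and squared radii $0<q_0<\dots<q_N<\rho$, where $N=\lceil\alpha n\rceil-1$.
>
> 1. Choose disjoint blocks $B_1,\dots,B_n$ of $\lfloor d/n\rfloor$ coordinates, at random or arbitrarily. Extend the indices by $B_{j+n}=B_j$.
> 2. Set $u_0=(1,\dots,1)/\sqrt d$ and $x_0=\sqrt{q_0}\,u_0$.
> 3. For $j=1,\dots,N$:
>    - Estimate the partial derivatives of $H$ at $x_{j-1}$ in block $B_j$ by forward differences.
>    - Project them onto the space $W_j$ of vectors supported in $B_j$ and orthogonal to $u_0,\dots,u_{j-1}$. Call the result $\gamma_j$.
>    - Set $u_j=\gamma_j/|\gamma_j|$ and $x_j=x_{j-1}+\sqrt{q_j-q_{j-1}}\,u_j$.
> 4. Recommend $x_N$.

The algorithm uses $N(\lfloor d/n\rfloor+1)\le\alpha d$ evaluations for large $d$. The radii are $q_j=Q(j/n)$ for a near-maximiser $Q$ of (3). On a cube, the base points and the recommendation are clipped as described in Appendix A.5.

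### 4.3 Hidden Decompositions

Let $g$ be a collection of $p$-element sets of coordinates, with every coordinate in between $1$ and $\Delta$ of the sets. Put
$$k^g(x,x')=\frac1{|g|}\sum_{c\in g}e^{-|x_c-x'_c|^2/2}.$$
The case $p=2$ includes all spanning trees of maximum degree at most $\Delta$.

**Theorem 4.5.** *Fix $p$, $\Delta$ and $\delta>0$. Let $\mathcal X=[-s_d,s_d]^d$ with $s_d\to\infty$, let $\sigma_d=0$, and let $T\to\infty$ with $T=o(d)$. There is a policy independent of $g$ such that, for large $d$ and every such $g$,*
$$\mathbb Ef(\hat x)\ge\Big(\sqrt{\tfrac p{p+1}}-\delta\Big)\sqrt T\qquad\text{when }f\sim\mathcal{GP}(0,k^g).$$
*No policy exceeds $\sqrt T$, even if it is told $g$.*

The proof is in Appendix A.7. For trees, a policy that ignores the decomposition and has $3T/2$ evaluations thus asymptotically matches every policy that knows it and has $T$.

## 5 Related Work

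**Decomposition methods** were developed by Kandasamy et al. (2015), Rolland et al. (2018) and Han et al. (2021). Our question comes from Ziomek & Bou-Ammar (2023). We do not analyse their algorithm, RDUCB.

**Bayesian regret bounds** include those of Srinivas et al. (2010), Grünewälder et al. (2010) and, in one dimension, the nearly tight rates of Scarlett (2018). Lam et al. (2016) approximate the optimal dynamic programme numerically. We know of no earlier determination of its limiting value at a budget proportional to the dimension.

**Local and coordinate methods** include dropout BO (Li et al., 2017), LineBO (Kirschner et al., 2019) and gradient-based local BO (Wu et al., 2023). Hvarfner et al. (2024) advocate length scales of order $\sqrt d$, which is the order of the cube's radius; compare Corollary 4.4. The closest work in optimisation is by Benning & Döring (2024). They prove that gradient span algorithms have deterministic limiting progress on isotropic GPs. We optimise over all policies and charge for each scalar observation.

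**Spin glass optimisation** concerns the same dot-product processes. The use of orthogonal increments comes from Subag (2021) and Montanari (2019). The infinite-budget limit in Proposition 4.3(c) is the known algorithmic threshold, which Huang & Sellke (2022) showed to be optimal among Lipschitz algorithms for even models. Our contribution is the whole finite-budget curve, with no stability assumption on the policy. Simchowitz et al. (2018) prove related matrix–vector query lower bounds for eigenvector approximation. Our use of leading eigenspaces is in the spirit of the weak regularity method of Frieze & Kannan (1999).

## 6 Discussion & Future Work

For the priors of Theorems 4.1 and 4.2, learned decompositions and look-ahead cannot improve on a predetermined block schedule to first order. These results are asymptotic and assume known hyperparameters. We report no experiments.

Three cases remain open. With noise of constant variance, we prove only the upper bounds. The same is true on the cube with length scales of order $\sqrt d$. For hidden trees, Theorem 4.5 leaves a gap between $\sqrt{2/3}$ and $1$, and it does not cover linear budgets.

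## A Proofs of Theoretical Results

In A.1–A.3, constants $C$ depend only on $\xi$, $\rho$ and $\alpha$, and $V=V_\xi(\alpha,\rho)$.

### A.1 The Dot-Product RKHS

Elements of $\mathcal H$ have the form $e(x)=\sum_{p:c_p>0}\sqrt{c_p}\langle E_p,x^{\otimes p}\rangle$, with symmetric tensors $E_p$ and $\|e\|^2=\sum_p\|E_p\|_F^2$. Write $E_p(z)$ for contraction of one index with $z$. Define a positive semidefinite matrix $\Gamma_e$ by
$$z^\top\Gamma_ez=\sum_{p\ge1}\|E_p(z)\|_F^2.$$

**Lemma A.1.** *We have $\operatorname{tr}\Gamma_e\le\|e\|^2$. For $x,x'\in\mathbb B$ and $z=x-x'$,*
$$|e(x)-e(x')|+|\nabla e(x)-\nabla e(x')|\le C\sqrt{z^\top\Gamma_ez}\le C|z|\,\|e\|.$$

*Proof.* Summing over an orthonormal basis gives the trace bound. Termwise differentiation and Cauchy–Schwarz give, on $\mathbb B$,
$$|\partial_ze|^2\le z^\top\Gamma_ez\sum_{p\ge1}c_pp^2\rho^{p-1},\qquad|\nabla\partial_ze|^2\le z^\top\Gamma_ez\sum_{p\ge2}c_pp^4\rho^{p-2}.$$
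Both series converge. Integrate along the segment from $x'$ to $x$. ∎

The derivative at $x$ in direction $v$ has representer $R_{x,v}(y)=\xi'(\langle x,y\rangle)\langle v,y\rangle$, and
$$\langle R_{x,v},R_{x',v'}\rangle=\xi'(\langle x,x'\rangle)\langle v,v'\rangle+\xi''(\langle x,x'\rangle)\langle v,x'\rangle\langle v',x\rangle. \tag{5}$$
By Bessel's inequality, every innovation sequence satisfies
$$\sum_te_t(x)^2\le\xi(|x|^2),\qquad\sum_t\nabla e_t(x)\nabla e_t(x)^\top\preceq\xi'(|x|^2)I+\xi''(|x|^2)xx^\top. \tag{6}$$

### A.2 The Variational Problem

For non-decreasing $Q:[0,\alpha]\to[0,\rho]$, put $\bar a_Q(t)=\int_{(t-1)_+}^t\xi'(Q(s))\,ds$. This function is Lipschitz and non-decreasing, and the integral in (3) is $\int\sqrt{Q'\bar a_Q'}$.

**Lemma A.2.**

*(a) If $a$ is Lipschitz and non-decreasing, with $a(0)=0$ and $a\le\bar a_Q$, then $\int_0^\alpha\sqrt{Q'a'}\le V$.*

*(b) Fix $C,\delta>0$, let $n$ be sufficiently large, and put $N=\lceil\alpha n\rceil$. Suppose that $0\le q_0\le\dots\le q_N\le\rho$, that $a_0=0$, and that for $1\le j\le N$,*
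$$0\le a_j-a_{j-1}\le\frac Cn,\qquad a_j\le\frac1n\sum_{i=\max(1,j-n+1)}^j\xi'(q_i)+\frac Cn. \tag{7}$$
*Then $\sum_j\sqrt{(q_j-q_{j-1})(a_j-a_{j-1})}\le V+\delta$.*

*(c) For each $\delta>0$ there are inputs to Algorithm 1 such that*
$$\sum_{j=1}^N\sqrt{(q_j-q_{j-1})b_j/n}\ge V-\delta,\qquad\text{where } b_j=\xi'(q_{j-1})-\mathbf 1_{j>n}\,\xi'(q_{j-n-1})>0.$$

*Proof.* (a) For $u\ge0$, set $F(u)=Q(\max\{t\le\alpha:a(t)\le u\})$. Then $F$ is non-decreasing and $F\circ a\ge Q$, with equality wherever $a'>0$. Hence $(F\circ a)'=Q'$ almost everywhere on $\{a'>0\}$.

Consider the complete lattice of non-decreasing functions $b$ with $a\le b\le\xi'(\rho)$. The map $b\mapsto\bar a_{F\circ b}$ preserves order. It maps the lattice into itself, since $\bar a_{F\circ b}\ge\bar a_Q\ge a$. By Tarski's theorem it has a fixed point $b$, which is Lipschitz and has $b(0)=0$. Changing variables along the monotone Lipschitz functions $a$ and $b$ gives
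$$\int\sqrt{Q'a'}=\int_0^{a(\alpha)}\sqrt{F'}\le\int_0^{b(\alpha)}\sqrt{F'}=\int\sqrt{(F\circ b)'\,\bar a_{F\circ b}'}\le V.$$

(b) Suppose there are counterexamples with $n\to\infty$. By Helly's theorem, along a subsequence $q_{\lceil nt\rceil}$ and $a_{\lceil nt\rceil}$ converge pointwise on $[0,\alpha]$. By (7) and bounded convergence, the limits $Q$ and $a$ satisfy the hypotheses of (a).

Divide $[0,\alpha]$ into $m$ equal intervals. By Cauchy–Schwarz, the limit superior of the sums is at most $\sum\sqrt{\Delta Q\,\Delta a}$ over these intervals. This is the integral of a step function. As $m\to\infty$, these step functions converge almost everywhere to $\sqrt{Q'a'}$. They are bounded in $L^2$ because $a$ is Lipschitz. Their integrals therefore converge to $\int\sqrt{Q'a'}\le V$, a contradiction.

(c) Take a near-maximiser $Q$ and replace it by $(1-\epsilon)Q+\epsilon\rho(1+t)/(2+\alpha)$. This function is strictly increasing with values in $(0,\rho)$. By Fatou's lemma it remains a near-maximiser for small $\epsilon$. Put $q_j=Q(j/n)$. The displayed sum is the integral of a step function that converges almost everywhere to the integrand of (3). Apply Fatou's lemma again. ∎

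### A.3 Proof of Theorem 4.1: Upper Bound

**Proposition A.3.** *For each $\delta>0$, uniformly over innovation sequences of length at most $\alpha d$,*
$$\mathbb P\Big(\sup_{y\in\mathbb B}\mu(y)>(V+\delta)\sqrt d\Big)\to0.$$

Since $|\mu|\le C\|\mu\|$ and $\mathbb E\|\mu\|^2\le\alpha d$, this implies the upper bound in expectation.

*Proof.* Fix a large $n$, and let $d\ge n^2$. Put $L=\lceil d/n\rceil$, $N=\lceil\alpha n\rceil$ and $I_j=\{(j-1)L+1,\dots,jL\}$. Pad the sequence with zero functions to length $NL$. Write $\mu^{(j)}=\sum_{t\in I_j}\zeta_te_t$. We work on the event that $\|\mu^{(j)}\|^2\le2L$ for all $j$, whose probability tends to one.

**Step 1: a path for each point.** The matrix
$$M_j=\Gamma_{\mu^{(j)}}+\sum_{t\le jL}\Gamma_{e_t}$$
is known at time $jL$ and has trace at most $Cd$. Let $S_0=\{0\}$. Obtain $S_j$ by adjoining the leading $n^4$ eigenvectors of $M_j$ to $S_{j-1}$. Then $\dim S_j\le Nn^4$, and $z^\top M_jz\le Cd|z|^2/n^4$ whenever $z\perp S_j$.

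For $y\in\mathbb B$, let $m_j$ be its projection onto $S_j$. Put $q_j=|m_j|^2$ and $D_j=|m_j-m_{j-1}|=\sqrt{q_j-q_{j-1}}$. Lemma A.1 gives, simultaneously for all $y$,
$$|\mu^{(j)}(y)-\mu^{(j)}(m_j)|^2+\sum_{t\le jL}|\nabla e_t(y)-\nabla e_t(m_j)|^2\le Cd/n^4. \tag{8}$$

**Step 2: concentration on the preceding subspace.** Define $s_j(x)=(\sum_{t\in I_j}|\nabla e_t(x)|^2)^{1/2}$. We claim that, with probability tending to one, for all $j$ and all $m\in S_{j-1}\cap\mathbb B$,
$$|\mu^{(j)}(m)|\le\sqrt d/n^2,\qquad|\nabla\mu^{(j)}(m)|\le s_j(m)+\sqrt d/n^2. \tag{9}$$

First take a point $m$ known at time $(j-1)L$. The martingale $\sum_{t\in I_j}\zeta_te_t(m)$ has second moment at most $C$, by (6).

Put $w_t=\nabla e_t(m)$, so that $\sum_tw_tw_t^\top\preceq CI$. Let $Z_t$ be the partial sums of $\zeta_tw_t$ within $I_j$. Then
$$|\nabla\mu^{(j)}(m)|^2-s_j(m)^2=\sum_{t\in I_j}(\zeta_t^2-1)|w_t|^2+2\sum_{t\in I_j}\zeta_t\langle w_t,Z_{t-1}\rangle.$$
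The first martingale has variance at most $CL$. The second has variance $4\,\mathbb E\sum_t\langle w_t,Z_{t-1}\rangle^2$.

Split $I_j$ into $O(\sqrt L)$ runs of length $O(\sqrt L)$, and let $Z^\circ$ be the value of $Z$ at the start of a run. Within that run,
$$\mathbb E\sum_t\langle w_t,Z^\circ\rangle^2\le C\,\mathbb E|Z^\circ|^2\le CL,\qquad\mathbb E\langle w_t,Z_{t-1}-Z^\circ\rangle^2\le C\sqrt L.$$
The second variance is thus $O(L^{3/2})=o(d^2)$. So both estimates in (9) hold at $m$ with error $o_{\mathbb P}(\sqrt d)$.

The functions $\mu^{(j)}$, $\nabla\mu^{(j)}$ and $s_j$ are $C\sqrt d$-Lipschitz by Lemma A.1. A sufficiently fine net of $S_{j-1}\cap\mathbb B$ has size independent of $d$ and is known at time $(j-1)L$. A union bound over these nets proves (9).

**Step 3: the gain along the path.** By (8), Taylor's theorem and (9),
$$\mu^{(j)}(y)\le D_js_j(m_{j-1})+C\sqrt L\,D_j^2+C\sqrt d/n^2.$$
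By Lemma A.1 and (8),
$$s_j(m_{j-1})\le s_j(y)+C\sqrt L\,D_j+C\sqrt d/n^2.$$
Set $a_j=d^{-1}\sum_{t\le jL}|\nabla e_t(y)|^2$. Summing over $j$ and using $\sum_jD_j^2\le\rho$ gives
$$\frac{\mu(y)}{\sqrt d}\le\sum_j\sqrt{(q_j-q_{j-1})(a_j-a_{j-1})}+\frac C{\sqrt n}. \tag{10}$$

**Step 4: the unit delay.** We verify (7). Its first part follows from $|\nabla e_t|\le C$.

Fix $j$ and $y$. Choose subspaces $\{0\}=U_0\subseteq U_1\subseteq\dots\subseteq U_n=\mathbb R^d$ with $\dim U_h=\min(hL,d)$, such that $U_h$ contains $\nabla e_t(y)$ for all $t\ge1$ with $(j-h)L<t\le jL$. For $i=j-h+1$, let $P_i$ be the orthogonal projection onto $U_h\ominus U_{h-1}$.

These $n$ projections sum to the identity and have rank at most $L$. Moreover, $P_i\nabla e_t(y)=0$ for $iL<t\le jL$. Indices $i\le0$ therefore contribute nothing to $a_j$. For $i\ge1$, apply (8) at index $i$ and (6) at $m_i$:
$$\sum_{t\le jL}|P_i\nabla e_t(y)|^2=\sum_{t\le iL}|P_i\nabla e_t(y)|^2\le\Big(\sqrt{L\xi'(q_i)+C}+\frac{C\sqrt d}{n^2}\Big)^2\le\frac dn\,\xi'(q_i)+\frac{Cd}{n^2}.$$
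Summing over $i$ gives (7).

Lemma A.2(b) and (10) now bound $\mu(y)/\sqrt d$ by $V+\delta$ for all $y$, provided $n$ was chosen large enough. ∎

### A.4 Proof of Theorem 4.1: Lower Bound

Fix the inputs from Lemma A.2(c). Constants may now depend on them.

**Exact derivatives.** First suppose that step $j$ measures exactly the functionals $R_{j,v}:=R_{x_{j-1},v}$ for $v\in W_j$. The vectors $u_j$ are orthonormal, so $\langle x_i,x_j\rangle=q_i$ for $i\le j$.

Let $i\le j$, $v\in W_i$ and $v'\in W_j$. Then $v'\perp x_{i-1}$, and (5) becomes
$$\langle R_{i,v},R_{j,v'}\rangle=\xi'(q_{i-1})\langle v,v'\rangle.$$
Spaces $W_i$ belonging to different blocks are orthogonal, and $W_j\subseteq W_{j-n}$ for $j>n$. Hence the elements
$$\widetilde R_{j,v}=R_{j,v}-\mathbf 1_{j>n}R_{j-n,v}\qquad(v\in W_j)$$
are orthogonal to all representers from earlier steps, and $\langle\widetilde R_{j,v},\widetilde R_{j,v'}\rangle=b_j\langle v,v'\rangle$.

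The subtracted functional has observed value $\langle v,\gamma_{j-n}\rangle=0$. Conditionally on the past, $\gamma_j$ is therefore a centred Gaussian vector in $W_j$ with covariance $b_jI$.

Also $\widetilde R_{j,v}(x_N)=b_j\langle v,x_N\rangle$. Equation (1) now gives the exact identity
$$\mu(x_N)=\sum_j\langle\gamma_j,x_N\rangle=\sum_j\sqrt{q_j-q_{j-1}}\,|\gamma_j|.$$
Since $\dim W_j=d/n-O(1)$,
$$\mathbb EH(x_N)/\sqrt d\to\sum_j\sqrt{(q_j-q_{j-1})b_j/n}\ge V-\delta.$$

**Finite differences and noise.** Choose a difference step $h\to0$ with $\sigma_d/h\to0$. Run the exact and actual algorithms together, and reveal the exact value of every functional that either uses. There are $O(d)$ of them, so the joint posterior mean always has $\mathbb E\|\mu\|^2=O(d)$.

Suppose at most $d$ functionals $\lambda_i$ are chosen from the past, and that $\sum_i\lambda_i(e)^2\le\kappa^2\|e\|^2$ for all $e\in\mathcal H$. By (1),
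$$\mathbb E\Big[\sum_i\lambda_i(H)^2\,\Big|\,\text{past}\Big]\le\kappa^2(\|\mu\|^2+d). \tag{11}$$
We use this twice.

- For the coordinates of $\nabla e(x)-\nabla e(x')$, Lemma A.1 gives $\kappa=C|x-x'|$.
- The error of the $i$th forward difference of $e$ is at most $Ch\sqrt{(\Gamma_e)_{ii}}$. The trace bound gives $\kappa=Ch$.

Noise adds a vector of norm $O_{\mathbb P}(\sigma_d\sqrt d/h)$ to the gradient estimate.

Assume inductively that the earlier directions of the two runs differ by $o_{\mathbb P}(1)$. Then so do their base points. So do their projections onto $W_j$, which remove from block $B_j$ its constant vector and its earlier orthonormal directions. By (11), the two versions of $\gamma_j$ differ by $o_{\mathbb P}(\sqrt d)$. Since $|\gamma_j|/\sqrt d\to\sqrt{b_j/n}>0$, the new directions differ by $o_{\mathbb P}(1)$.

The two recommendations are bounded and differ by $o_{\mathbb P}(1)$. The joint posterior mean is $C\|\mu\|$-Lipschitz, so their expected values differ by $o(\sqrt d)$. ∎

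The same argument allows each base point and the recommendation to be displaced by $o_{\mathbb P}(1)$ without increasing their norms.

### A.5 Proof of Theorem 4.2

Rescale to unit length scales. For any centre $c$, the map sending $e$ to $x\mapsto\exp(|x|^2/2)\,e(c+x)$ is an isometry from the SE space to the RKHS of $\xi=\exp$. The substitution $w=e^{Q-r^2}$ gives
$$V_{\rm SE}(\alpha,r)=e^{-r^2/2}V_{\exp}(\alpha,r^2).$$
By (4), this is non-decreasing in $r$.

**Part (a).** The lower bound follows from A.4 with $\rho=r^2$. For the upper bound, cover the ball by finitely many shells $\rho'-\eta\le|y|^2\le\rho'$ with $\rho'\le r^2$. Apply Proposition A.3 for each $\rho'$. With probability tending to one, uniformly over innovation sequences in the SE space,
$$\sup_{|y|\le r}\mu(y)\le e^{\eta/2}\big(V_{\rm SE}(\alpha,r)+\delta\big)\sqrt d. \tag{12}$$
Take expectations, and then let $\eta,\delta\to0$.

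**Part (c).** Use the time blocks of A.3 and put $\mu_j=\sum_{i\le j}\mu^{(i)}$. With probability tending to one, $\|\mu_j\|^2\le Cd$ and $\|\mu^{(j)}\|^2\le2L$ for all $j$. Fix $\eta>0$, and let $\Omega_j=\{y\in\mathbb R^d:\mu_j(y)>\eta\sqrt d\}$.

Suppose $M$ points of $\Omega_j$ are more than $r$ apart. Pairing $\mu_j$ with the sum of their kernel sections gives
$$\eta^2\le C\big(1/M+e^{-r^2/2}\big).$$
For a sufficiently large $r=r(\eta,\alpha)$, this forces $M\le2C/\eta^2$. Greedy selection from a countable dense set thus covers $\Omega_j$ by at most $2C/\eta^2$ closed balls of radius $r$. Their centres are known at time $jL$.

Conditionally on that time, $\mu-\mu_j$ comes from an innovation sequence of length at most $\alpha d$. Apply (12) to it on each ball, for every $j$. The number of applications is independent of $d$.

If $\mu(y)>\eta\sqrt d$, take the first $j$ with $y\in\Omega_j$. Then $\mu_j(y)\le\eta\sqrt d+\sqrt{2L}$, and so
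$$\mu(y)/\sqrt d\le\eta+\sqrt{2L/d}+e^{\eta/2}\big(V_{\rm SE}(\alpha)+\delta\big).$$
The bound $|\mu|\le\|\mu\|$ gives uniform integrability. Let $d\to\infty$, then $n\to\infty$, then $\eta,\delta\to0$.

**Part (b).** The upper bound is (c). For the lower bound, the centred and rescaled domain contains the cube of half-width $2s$, where $s=1/(4\ell_d)$. Fix $r$ and run Algorithm 1 with $\rho=r^2$. Clip each base point and the recommendation to $[-s,s]^d$. The assumption on the noise allows a step $h\le s$ with $h\to0$ and $\sigma_d/h\to0$. All queries are then feasible.

In the exact run, $u_j$ is conditionally uniform on the sphere of $W_j$ for $j\ge1$. Hence $\mathbb E\|x_j\|_4^4=O(1/d)$. The squared distance from $x_j$ to $[-s,s]^d$ is at most $\|x_j\|_4^4/s^2$, which has mean $O(\ell_d^2/d)\to0$. Clipping is $1$-Lipschitz and does not increase norms, so the stability argument of A.4 applies. The value therefore comes arbitrarily close to $V_{\rm SE}(\alpha,r)$. Let $r\to\infty$. ∎

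### A.6 Proofs of Proposition 4.3 and Corollary 4.4

**Part (a).** For $\alpha\le1$, the integrand of (3) is $\sqrt{(\xi\circ Q)'}$. Cauchy–Schwarz gives the upper bound. Equality holds when $\xi\circ Q$ increases affinely from $\xi(0)$ to $\xi(\rho)$. In particular, $V_{\rm SE}(\alpha,r)=\sqrt{\alpha(1-e^{-r^2})}$.

**Part (b).** Put $z=\sqrt w$ and $z_-(t)=z(t-1)$. The integrand of (4) is $\sqrt{XY}$, where
$$X=2z',\qquad Y=z-\frac{z_-^2}z=2(z-z_-)-\frac{(z-z_-)^2}z.$$

For the upper bound, use $\sqrt{XY}\le(X+Y)/2$ and $\int X\le2$. Define $\kappa_0=0$ and
$$\kappa_{m+1}=\max_u(\kappa_mu+1-u^2)=1+\kappa_m^2/4.$$
For $t\in[0,1)$, induction gives $\sum_{i<m}Y(t+i)\le\kappa_m\,z(t+m-1)$ whenever $t+m-1\le\alpha$. The $\kappa_m$ increase, so $V_{\rm SE}(\alpha)\le1+\kappa_{\lceil\alpha\rceil}/2$. The numbers $\epsilon_m=2-\kappa_m$ are positive and satisfy $\epsilon_{m+1}=\epsilon_m-\epsilon_m^2/4$. Hence $\epsilon_m\sim4/m$.

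For the lower bound, choose $\phi\in C^2[0,1]$ with
$$\phi(0)=0,\quad\phi(1)=1,\quad\phi'>0\text{ on }(0,1),\quad\phi'(1)=0,\quad\int_0^1\phi'^2\le1+\epsilon.$$
Take $z(t)=\phi(t/\alpha)^2$. This is permitted by Fatou's lemma, applied to $(1-\eta)w+\eta$ as $\eta\to0$. We have $\int X=2$ and $\int(z-z_-)=1-O(\alpha^{-2})$. Also,
$$\int\frac{(z-z_-)^2}z\le4\int\big(\sqrt z-\sqrt{z_-}\big)^2\le\frac{4(1+\epsilon)}\alpha.$$
Finally, $|X-Y|\le C/\alpha^2$, and $(\sqrt X-\sqrt Y)^2\le\min\{|X-Y|,|X-Y|^2/X\}$. Dominated convergence gives
$$\alpha\int_0^\alpha(\sqrt X-\sqrt Y)^2\le\int_0^1\min\Big\{C,\frac{C^2}{2\alpha(\phi^2)'(s)}\Big\}\,ds\to0.$$
Since $2\sqrt{XY}=X+Y-(\sqrt X-\sqrt Y)^2$, we obtain $V_{\rm SE}(\alpha)\ge2-(2+2\epsilon+o(1))/\alpha$.

**Part (c).** Extending $Q$ by a constant shows that $V_\xi$ is non-decreasing in $\alpha$. Since $\xi'$ is convex, $A$ is linear up to some $q_*\in[0,\rho]$ and equals $\xi'$ on $[q_*,\rho]$. The function $\varphi_*=(A')^{-1/2}$ is non-increasing, and it varies only where $A=\xi'$.

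Let $a=\bar a_Q$, so that $a\le\xi'(Q)$. By Fubini's theorem,
$$\int\varphi_*(Q)\,a'\le\varphi_*(\rho)\xi'(\rho)+\int\xi'\,d(-\varphi_*)=\int_0^\rho\varphi_*A'=\int_0^\rho\sqrt{A'}.$$
Also $\int Q'/\varphi_*(Q)\le\int_0^\rho\sqrt{A'}$. Cauchy–Schwarz gives $V\le\int_0^\rho\sqrt{A'}$.

Conversely, for small $\delta>0$, take
$$Q(t)=\delta+(\rho-\delta)\frac{(t-1)_+}{\alpha-1},\qquad a=(1-\delta)\big(A(Q)-A(\delta)\big).$$
We have $a=0$ on $[0,1]$. For $t>1$ and large $\alpha$,
$$\bar a_Q(t)\ge\xi'(Q(t-1))\ge(1-\delta)\xi'(Q(t))\ge a(t).$$
Lemma A.2(a) gives $V\ge\sqrt{1-\delta}\int_\delta^\rho\sqrt{A'}$. ∎

**Corollary 4.4.** For $\xi=\exp$ we have $q_*=\min(1,r^2)$, and part (c) gives the stated limits.

Since $\mathbb E(f(x)-f(y))^2\le|x-y|^2$, the Sudakov–Fernique inequality gives $\mathbb E\max f\le r\sqrt d$. This settles $r\le1$.

For $r>1$ we use the ground state formula of Chen & Sen (2017) and Jagannath & Tobasco (2017). Treating the linear term of $H$ as an external field, it reads
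$$\lim_{d\to\infty}\frac{\mathbb E\max_{|x|^2=\rho}H(x)}{\sqrt d}=\frac12\inf_\varphi\Big\{\xi'(0)\varphi(0)+\int_0^\rho\Big(\xi''\varphi+\frac1\varphi\Big)\Big\},$$
where $\varphi$ ranges over continuous, positive, non-increasing, concave functions. Integration by parts and $A\le\xi'$ show that the braces are at least
$$\int_0^\rho\Big(A'\varphi+\frac1\varphi\Big)=2\int_0^\rho\sqrt{A'}+\int_0^\rho\Big(\sqrt{A'\varphi}-\frac1{\sqrt\varphi}\Big)^2.$$
If the last integral could tend to zero, then $\varphi_*$ would be an almost everywhere limit of concave functions. But $\varphi_*(q)=e^{-q/2}$ is strictly convex on $(1,r^2)$. So the limiting maximum on the boundary sphere strictly exceeds $\lim_\alpha V_{\rm SE}(\alpha,r)$. ∎

### A.7 Proof of Theorem 4.5

The upper bound is (2). All estimates below are uniform in $g$.

**The policy.** Fix $\tau>0$, an integer $N$, and positive weights $\omega_1,\dots,\omega_N$ summing to one. Let $\Pi$ be the projection onto $[-s_d+1,s_d-1]^d$, and start at $x_0=0$. At step $j$, draw a uniformly random matrix $O_j$ with $\lfloor\omega_jT\rfloor-1$ orthonormal columns. Set
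$$z_j=\sqrt{d/p}\;O_j^\top\nabla f(x_{j-1}),\qquad u_j=\frac{O_jz_j}{|z_j|},\qquad x_j=\Pi\big(x_{j-1}+\sqrt{\tau d}\,u_j\big).$$
Recommend $x_N$. Forward differences implement this with at most $T$ evaluations. For fixed $d$, the expected value converges to that of the exact policy as the difference step tends to zero, by smoothness and dominated convergence. There are finitely many $g$, so one step size serves them all.

**The measurements are nearly orthonormal.** By bounded degree, $\operatorname{Cov}(\nabla f(x),\nabla f(x'))$ has operator norm $O(1/d)$. At $x=x'$ its trace is $p$.

The frame $O_j$ is independent of all earlier frames and of $x_0,\dots,x_{j-1}$. Spherical concentration and a net give two standard estimates. For a fixed projection $P$ of rank at most $T$, and a fixed symmetric matrix $D$ of bounded operator norm,
$$\|PO_j\|=O_{\mathbb P}\big(\sqrt{T/d}\big),\qquad\big\|O_j^\top DO_j-d^{-1}(\operatorname{tr}D)I\big\|=O_{\mathbb P}\big(\sqrt{T/d}\big).$$
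These control the off-diagonal and diagonal blocks of the Gram matrix of the functionals in $z_1,\dots,z_N$. That matrix is therefore $I+o_{\mathbb P}(1)$ in operator norm.

Gaussian conditioning now gives $z_j=\zeta_j+o_{\mathbb P}(\sqrt T)$, where $\zeta_j$ is a standard normal vector independent of the past and of $O_j$. The vectors $O_j\zeta_j/|\zeta_j|$ are independent and uniform on the sphere. We can thus couple the run with independent $\beta_j\sim\mathcal N(0,\tau I_d)$ so that
$$\sqrt{\tau d}\,u_j=\beta_j+o_{\mathbb P}(\sqrt d),\qquad x_j=\beta_1+\dots+\beta_j+o_{\mathbb P}(\sqrt d).$$
The projection $\Pi$ contributes only to the error term, because $s_d\to\infty$.

**The value.** Write $\nabla_1$ for the gradient in the first argument. By the Gram estimate and $k^g(x,x)=1$,
$$\mu(x_N)=\sum_j\sqrt{d/p}\;|z_j|\,\big\langle u_j,\nabla_1k^g(x_{j-1},x_N)\big\rangle+o_{\mathbb P}(\sqrt T).$$
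The vector $\nabla_1k^g$ has norm $O(d^{-1/2})$ and is $O(1/d)$-Lipschitz. We may therefore substitute the Gaussian vectors. With $G_j=\beta_j+\dots+\beta_N$,
$$\frac{\mu(x_N)}{\sqrt T}=\sum_j\sqrt{\frac{\omega_j}{p\tau}}\;\frac1{|g|}\sum_{c\in g}\langle\beta_{j,c},G_{j,c}\rangle\,e^{-|G_{j,c}|^2/2}+o_{\mathbb P}(1).$$
Put $t_j=(N-j+1)\tau$. The inner average has mean $\tau p(1+t_j)^{-p/2-1}$, by a Gaussian integral. Its variance is $O(1/d)$, by bounded degree.

Choose $\omega_j\propto(1+t_j)^{-p-2}$. Then, in probability,
$$\frac{\mu(x_N)}{\sqrt T}\to\Big(\sum_{i=1}^Np\tau(1+i\tau)^{-p-2}\Big)^{1/2}.$$
The convergence also holds in expectation, since $\mathbb E\mu(x_N)^2\le T$. As $\tau\to0$ and $N\tau\to\infty$, the sum tends to $\int_0^\infty p(1+t)^{-p-2}\,dt=p/(p+1)$. ∎
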